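# How Small Can a Recursive Private State Be? A Covering-Space Threshold for Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate sufficient private state (ASPS) consists of summaries that the agents of a Dec-POMDP update separately, and that together predict rewards and observations. We ask how small the summaries can be, and how much is saved by tolerating error. We answer exactly for a family of two-agent models in which a centralized observer needs to remember one bit. The least private memory over long horizons is the degree $D$ of the smallest suitable covering of a two-dimensional complex. Memory $D$ gives an exact ASPS and an optimal policy. If either agent has memory $m<D$, then after $O(m^4\log 2m)$ steps the worst-case reward error is at least that of predicting zero. The average advantage in prediction and in control also decays exponentially, even for time-varying and randomized updates. Within the family, the number of bits needed at horizon $T$ is therefore either bounded or $\Omega(\log T)$, and an explicit model needs $\Theta(\log T)$. No computable function of the model size bounds the finite thresholds.

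## 1 INTRODUCTION

Planning in a Decentralized Partially Observable Markov Decision Process (Dec-POMDP) is difficult largely because each agent accumulates a history that the others cannot see. The common information approach (Nayyar et al., 2013) yields a dynamic program, but its actions are functions of these growing histories. Tavafoghi et al. (2022) proposed replacing the histories by recursively updated private states. Kao and Subramanian (2022) introduced an approximate version, the ASPS, whose conditions can serve as losses in centralized training. The aim is to obtain private states whose domain does not grow with time.

These frameworks take the compression as given, whereas a designer must first choose its size. For one agent there is an easy case: if the history determines the system state through a recursion, the agent can store that state. With two agents even this case is unclear, since neither agent sees enough to run the recursion. *When the joint history has a small exact summary, how large must the private summaries be, and does approximation make them smaller?*

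In this paper, we answer this question for the *sweeping models* of Definition 2. Two agents move next to each other on a triangulated space, each observing only its own position. A hidden bit records the parity of the marked area swept between them. Theorem 4 builds an exact ASPS from a covering of the space. Theorem 5 shows that any smaller recursive summary eventually loses the hidden bit, even if the other agent has perfect recall. Together they give Theorem 6: at long horizons, the least memory is the same integer for every nontrivial error tolerance. Theorem 7 shows that the resulting gap between constantly and logarithmically many bits is sharp. Theorem 8 shows that the threshold cannot be computed.

**Related Work.** Approximate information states for one agent were developed by Subramanian et al. (2022). Tavafoghi et al. (2022) and Tang et al. (2024) exhibit sufficient private states for particular multi-agent models, and Mao et al. (2020) study embeddings that need not be recursive. These works give conditions on a compression rather than its least size.

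The closest results are in automata theory. For exact, time-homogeneous encoders, the existence of a finite ASPS in our models is an instance of separating two automatic relations by a recognizable relation. Barceló et al. (2023) proved that separation problem undecidable when the separator is a union of a fixed number of products. Undecidability in general is the subject of a recent preprint (arXiv:2612.50703), and we do not claim it as new. Our contribution is the exact threshold, its polynomial onset, and its validity for time-varying encoders, average error and control.

Several ingredients come from elsewhere. Recovering a sum from separate encodings goes back to Körner and Marton (1979). A central involution that obstructs perfect play is familiar from linear system games (Cleve et al., 2017), and the odd-order argument in Theorem 7 is adapted from Slofstra (2019). Lemma 11 uses the conditional information method of Bar-Yossef et al. (2004).

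## 2 PRELIMINARIES

**Notation.** Superscripts index agents, subscripts index time, and $[m]=\{1,\dots,m\}$. Total variation distance is written $\mathrm{TV}$, and information is measured in nats. Maps written by juxtaposition act on the right, so $zfg$ means that $f$ is applied to $z$ first.

### 2.1 Dec-POMDP Model

There are two agents and a horizon $T$. At time $t$, agent $n$ sees a common observation $O_t^0$ and a private observation $O_t^n$. It chooses an action $A_t^n$, and the team receives a reward $R_t$. The private history is $H_t^n=(O_{1:t}^n,A_{1:t-1}^n)$. A prescription $\Gamma_t=(\Gamma_t^1,\Gamma_t^2)$ maps private histories to actions. It is selected from the common history $H_t^0=(O_{1:t}^0,\Gamma_{1:t-1})$.

We allow a terminal reward, which can be made time-homogeneous by adding a clock to the state.

### 2.2 ASPS Framework

**Definition 1** (Kao and Subramanian, 2022). Statistics $\hat Z_t^n=\hat\vartheta_t^n(H_t^0,H_t^n)$ form an $(\epsilon_p,\delta_p)$-ASPS if the following hold for all admissible histories and all actions.

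- **(ASPS1)** $\hat Z_t^n=\hat\phi_t^n(\hat Z_{t-1}^n,\Gamma_{t-1},O_t^0,O_t^n)$.
- **(ASPS2)** $\big|\mathbb E[R_t\mid h_t^0,h_t^{1:2},a_t]-\mathbb E[R_t\mid h_t^0,\hat z_t^{1:2},a_t]\big|\le\epsilon_p/4$.
- **(ASPS3)** $\mathrm{TV}\big(\mathbb P(O_{t+1}^{0:2}\mid h_t^0,h_t^{1:2},a_t),\ \mathbb P(O_{t+1}^{0:2}\mid h_t^0,\hat z_t^{1:2},a_t)\big)\le\delta_p/8$.

An ASPS is *exact* if $\epsilon_p=\delta_p=0$. For rewards in $[-1,1]$, the tolerance $\epsilon_p=4$ corresponds to the error of always predicting zero.

Agent $n$ uses *memory* $m$ if $\hat Z_t^n$ takes at most $m$ values for each $t$, each $h_t^0$ and each value of $O_t^n$. The current observation is thus free. A state with a domain of size $m$ uses memory $m$, and memory $m$ requires a domain of size at most $m|\mathcal O^n|$.

We use this definition but not the accompanying optimality gap bounds. Joint sufficiency alone does not make a compression lossless: both agents might see a fair bit that agent 1 must announce, while only agent 2 retains it. All statements about values below are proved directly.

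## 3 MINIMAL PRIVATE STATE REPRESENTATIONS

### 3.1 Sweeping Models

Let $K$ be a finite connected simplicial complex of dimension two, with $\nu$ vertices and a base vertex $x_0$. Its faces are vertices, edges and triangles, regarded as sets of vertices. At least one triangle is *marked*, and each marked triangle has an orientation.

Put $\omega(x,y,z)=\pm1$ if $(x,y,z)$ lists a marked triangle with or against its orientation. Otherwise, including when two entries coincide, put $\omega(x,y,z)=0$. A move $(x,y)\to(x',y')$ is *legal* if the set $\{x,y,x',y'\}$ is a face. Its *weight* is
$$\omega(x,x',y)+\omega(x',y',y).\tag{1}$$
This is the signed marked area swept by a segment joining the agents.

**Definition 2.** A *sweeping model* on $(K,\omega)$ has state $(X_t,Y_t,\sigma_t)$, specified as follows.

- The pair $(X_t,Y_t)$ is a time-homogeneous Markov chain started at $(x_0,x_0)$ and unaffected by actions. Its transitions of positive probability are exactly the legal moves.
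- The sign is $\sigma_t=(-1)^{W_t}$, where $W_t$ is the total weight of the moves so far.
- The observations are $O_t^1=X_t$ and $O_t^2=Y_t$, and $O_t^0$ is constant.
- Actions lie in $\{-1,1\}$, and the only reward is $R_T=\sigma_TA_T^1A_T^2\,\mathbf 1\{X_T=Y_T\}$.

Let $p$ be the smallest positive transition probability, and let $\rho_T=\mathbb P(X_T=Y_T)$. No policy earns more than $\rho_T$. A centralized controller earns $\rho_T$ by remembering the bit $\sigma_t$. Since $(x,y)\to(x,x)$ is always legal, $\rho_T\ge p$, and the transition probabilities can be chosen to make $\rho_T$ arbitrarily close to one.

We will use three elementary facts.

- **(F1)** If $\{x,x'\}\in K$, the move $(x,x)\to(x',x')$ is legal and has weight zero.
- **(F2)** From any positions, the agents can reach $(x_0,x_0)$ in exactly $\nu$ legal moves. They meet, travel together, and pause as needed.
- **(F3)** Exchanging the agents preserves legality and the parity of the weight.

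For (F3), note that the two weights together involve each of the four triples drawn from $(x,y,x',y')$ once. In a legal move two of these entries coincide. Hence two triples contribute zero and the other two agree up to order.

### 3.2 Private States from Coverings

**Definition 3.** Let $k\ge2$. A *covering modulo $k$* consists of disjoint nonempty sets $F_x$, one for each vertex, a permutation $J$ of each $F_x$ whose cycles all have length $k$, and maps $\pi_{xy}:F_x\to F_y$ for $\{x,y\}\in K$. The maps commute with $J$ and satisfy
$$\pi_{xx}=\mathrm{id},\qquad \pi_{xy}\pi_{yz}=\pi_{xz}J^{\omega(x,y,z)}\quad\text{whenever }\{x,y,z\}\in K.\tag{2}$$
Taking $z=x$ shows that the maps are bijections. The common size of the sets $F_x$ is the *degree*. Let $D$ be the least finite degree of a covering modulo $2$, with $D=\infty$ if there is none.

In topological terms, $D$ is twice the least number of sheets of a covering space of $K$ on which $\omega$ becomes a coboundary modulo $2$. With one marked triangle, a disc has $D=2$, a torus has $D=4$, and a sphere has $D=\infty$. The proofs use only (2).

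An agent can follow its own path in a covering by applying $\pi_{xx'}$ when it moves from $x$ to $x'$. This gives the following result, proved in Appendix A.

**Theorem 4.** *If $D<\infty$, there is an exact ASPS with memory $D$ whose update does not depend on time, horizon or prescriptions. A policy based on it earns the optimal value $\rho_T$.*

### 3.3 Private States below the Threshold

A general encoder has much more freedom than a covering. It can merge states, consult the clock and make mistakes. The next theorem, proved in Section 4, shows that this freedom does not lower the threshold.

**Theorem 5.** *Let $m<D$, and set*
$$L=\nu(3m+4),\qquad B=\lceil 8m^3\ln(2m)\rceil.$$
*Suppose that $\hat Z^1$ satisfies (ASPS1) with memory $m$. The statistic $\hat Z^2$ is unrestricted.*

*(a) If $T>BL$, then (ASPS2) forces $\epsilon_p\ge4$.*

*(b) For every sequence of prescriptions,*
$$\beta_T:=\mathbb E\Big|\mathbb E[\sigma_T\mid \hat Z_T^1,X_T,H_T^2]\Big|\le2\exp\left(-\frac{p^L}{4mB}\left\lfloor\frac{T-1}{L}\right\rfloor\right).$$

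*The same statements hold with the agents exchanged.*

Part (b) applies to both control and training. If agent 1 acts on $(\hat Z_T^1,X_T)$, then $R_T$ is $\sigma_T$ times a function of the conditioning variables bounded by one. The team therefore earns at most $\beta_T$. Likewise, for fixed actions, any reward predictor based on those variables has mean squared error at least $\rho_T-\beta_T$, while predicting zero has error $\rho_T$.

The bound is uniform over encoders. By conditioning on random seeds, it also covers shared or private randomization independent of the environment.

### 3.4 Main Result

**Theorem 6.** *Fix a sweeping model, $0\le\epsilon_p<4$ and $\delta_p\ge0$. Let $m^*(T)$ be the least $m$ for which there is an $(\epsilon_p,\delta_p)$-ASPS at horizon $T$ with both agents using memory $m$. Then*
$$\min\left\{D,\ \left(\frac{T}{63\,\nu\ln(2T)}\right)^{1/4}\right\}\le m^*(T)\le D.$$
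*In particular, either $m^*(T)=D<\infty$ for all large $T$, or $\log m^*(T)=\Omega(\log T)$.*

**Proof.** The upper bound is Theorem 4. If $m=m^*(T)<D$, Theorem 5(a) gives $T\le BL\le63\,\nu m^4\ln(2m)$. This implies the lower bound when $m\le T$, and the bound is immediate when $m>T$. ∎

The next two theorems are proved in Appendix B. The first shows that the logarithmic bound on the number of bits is attained.

**Theorem 7.** *There is an explicit sweeping model with $D=\infty$ that has an exact ASPS with memory $(4T+1)^2$ at each horizon $T$. Thus $\log m^*(T)=\Theta(\log T)$. If (ASPS1) is dropped, memory $2$ suffices in this model for zero errors and an optimal policy.*

**Theorem 8.** *It is undecidable from $(K,\omega)$ whether $D<\infty$, and no computable function of $\nu$ bounds the finite values of $D$. Hence no algorithm distinguishes the following two cases, although every sweeping model belongs to one of them.*

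1. *A finite, time-homogeneous, exact ASPS supports an optimal policy at every horizon.*
2. *For every fixed $m$, the best value attainable using recursive private states with memory $m$ tends to zero as $T\to\infty$.*

### 3.5 Comparisons to Existing Schemes

**Relation to Kao and Subramanian (2022).** The error parameters of an ASPS suggest that size can be traded gradually against accuracy. In sweeping models, at long horizons, the trade-off is a single jump between memory $D-1$ and memory $D$. Moreover, no computable rule can choose a size from the model that suffices whenever some finite size does.

**Relation to Tavafoghi et al. (2022).** Theorem 5(b) uses only the recursive update, and allows it to depend on the policy. It therefore limits any recursive compression that supports near-optimal control, whatever sufficiency conditions are imposed. We do not claim that the states of Theorem 4 satisfy their additional condition on predicting the other agent's state.

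**Relation to Mao et al. (2020).** Their embeddings need not be recursive. Theorem 7 shows that this distinction alone can separate one bit from unboundedly many.

## 4 MEMORY THRESHOLD ANALYSIS

We prove Theorem 5 in two stages. First, an encoder smaller than every covering must identify histories in a way that is inconsistent with their signs. Second, repeating such inconsistencies erases the sign.

### 4.1 Odd Cycles

Fix the prescriptions. The common history is then deterministic. For each time and position, number the possible values of $\hat Z_t^1$ by *labels* in $[m]$. By (ASPS1), the label evolves as
$$M_{t+1}=\varphi_t(M_t,X_t,X_{t+1}).$$
Extend $\varphi_t$ arbitrarily to unused labels.

A *walk* is a sequence of vertices in which consecutive entries are equal or joined by an edge. Its length is its number of steps. Fix a starting time. For a walk $u$ from $x_0$, let $q\cdot u$ be the label reached along $u$ from label $q$.

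Two walks $u,v$ from $x_0$, with the same length and endpoint, are *parallel* if the agents can follow them simultaneously by legal moves. Let $\chi(u,v)\in\{-1,1\}$ be the sign acquired in doing so. By (F3), both notions are symmetric in $u$ and $v$.

**Definition 9.** An *odd cycle at $q$* is a cyclic list of parallel pairs $(u_i,v_i)$, $i\in\mathbb Z_k$, all with the same length and endpoint, such that
$$q\cdot v_i=q\cdot u_{i+1}\quad\text{for all }i,\qquad \prod_i\chi(u_i,v_i)=-1.$$

**Lemma 10.** *Let $m<D$ and $\ell=3\nu(m+1)$. For every starting time at most $T-\ell$ and every label $q$, there is an odd cycle at $q$ with at most $m$ pairs, whose walks have length $\ell$ and end at $x_0$.*

**Proof.** If two of the labels $q\cdot u_i$ agree, an odd cycle splits into two cycles, one of which is odd. So we can always reduce to at most $m$ pairs. By (F1), appending a common walk preserves an odd cycle. It is therefore enough to find one with any endpoint and with walks of length at most
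$$t_0=\ell-(\nu-1)=3m\nu+2\nu+1.$$
Suppose there is none. We construct a covering modulo $2$ of degree at most $m$, contradicting $m<D$.

*Step 1: Identifying histories.* For $t\le t_0$, consider pairs $(u,\varepsilon)$, where $u$ is a walk of length $t$ from $x_0$ to $x$ and $\varepsilon=\pm1$. Let $E_t(x)$ be the set of classes of the equivalence relation generated by
$$(u,\varepsilon)\sim(v,\varepsilon)\ \text{ if }q\cdot u=q\cdot v,\qquad (u,\varepsilon)\sim(v,\varepsilon\chi(u,v))\ \text{ if }u,v\text{ are parallel}.$$
Changing the sign defines an involution $J$ of $E_t(x)$. It has no fixed point, since the parallel steps in a chain from $(u,\varepsilon)$ to $(u,-\varepsilon)$ would form an odd cycle.

Appending a step from $x$ to $y$ respects both identifications. It defines maps $\tau_{xy}:E_t(x)\to E_{t+1}(y)$ that commute with $J$. Write $e$ for the pause maps $\tau_{xx}$, suppressing time and vertex.

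Suppose $u$ ends at $x$ and $\{x,y,z\}\in K$. The extensions of $u$ by $(y,z)$ and by $(z,z)$ are parallel, and by (1) their total weight is $\omega(x,y,z)$. Thus
$$\tau_{xy}\tau_{yz}=\tau_{xz}\,e\,J^{\omega(x,y,z)}.\tag{3}$$
The cases $y=x$ and $z=x$ give
$$e\,\tau_{xz}=\tau_{xz}\,e,\qquad \tau_{xy}\tau_{yx}=e^2.\tag{4}$$

*Step 2: Counting classes.* By (3) and (4), going once around a marked triangle acts as $e^3J$. From any vertex, we can walk to that triangle in $\nu-1$ steps, go around it, and retrace the route. By (4), this closed walk acts as $e^{2\nu+1}J$.

For $s\le t\le t_0$, put $I_{s,t}(x)=E_s(x)e^{t-s}\subseteq E_t(x)$. Suppose $t-s\ge2\nu+1$. Replacing $2\nu+1$ pauses by the closed walk shows that every class in $I_{s,t}(x)$ has a representative with sign $+1$. Two such representatives with the same label are equivalent. Hence
$$|I_{s,t}(x)|\le m\qquad\text{if }t-s\ge2\nu+1.\tag{5}$$

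*Step 3: Finding a range without merges.* Let $r(s,t)=\sum_x|I_{s,t}(x)|$. We have $I_{s,t}(x)\subseteq I_{s+1,t}(x)$ and $I_{s,t+1}(x)=I_{s,t}(x)e$. So $r$ is nondecreasing in $s$ and nonincreasing in $t$.

The $m\nu+1$ numbers $r(j,t_0-2j)$, for $0\le j\le m\nu$, are therefore nondecreasing. By (5), they lie in $[m\nu]$, so two consecutive ones agree. This gives $s<t\le t_0-2$ for which equality holds throughout
$$r(s,t+2)\le r(s,t)\le r(s+1,t).$$
Put $F_x=I_{s,t}(x)$. Then $F_x=I_{s+1,t}(x)$, and $e^2$ is injective on $F_x$. Each $F_x$ is invariant under $J$, and $F_{x_0}$ is nonempty.

*Step 4: Constructing the covering.* By (4),
$$F_x\tau_{xy}\subseteq I_{s+1,t+1}(y)=F_ye.$$
For $c\in F_x$, we may therefore define $c\pi_{xy}$ as the unique element of $F_y$ with $c\pi_{xy}e=c\tau_{xy}$. By uniqueness, $\pi_{xy}$ commutes with $J$ and $\pi_{xx}=\mathrm{id}$. For a face $\{x,y,z\}$, equations (3) and (4) give
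$$c\pi_{xy}\pi_{yz}e^2=c\tau_{xy}\tau_{yz}=c\tau_{xz}eJ^{\omega(x,y,z)}=c\pi_{xz}J^{\omega(x,y,z)}e^2.$$
Cancelling $e^2$ yields (2). By (5), this covering has degree at most $m$. ∎

### 4.2 Proof of Theorem 5

An odd cycle is not yet a prediction error, because agent 2 sees different walks in its different pairs. We turn it into one by a random experiment.

A *test block* consists of $L=\nu+\ell$ moves. The first $\nu$ bring the agents to $(x_0,x_0)$ along a fixed route from (F2). For the remaining moves, fix an odd cycle from Lemma 10 for each label. Draw $\Theta=(Q,I)$, where $Q$ is uniform in $[m]$ and $I$ is a uniform index in the cycle at $Q$. This selects a pair $(u,v)$. Agent 2 follows $v$, while agent 1 follows $u$ or $v$ according to an independent fair coin $\xi$.

These draws do not depend on the actual label of agent 1, and the block always ends at $(x_0,x_0)$.

**Lemma 11.** *Consider a time interval containing $B$ independent test blocks at fixed times, with all other moves fixed and legal. From any initial label, the final label $M$ and the sign $\sigma$ acquired during the interval satisfy*
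$$\mathbb E\big|\mathbb E[\sigma\mid\Theta_{1:B},M]\big|\le1-\frac1{2m}.$$

**Proof.** The pair $(M,\sigma)$ has at most $2m$ values. By the chain rule for mutual information, some block $j$ satisfies
$$\mathrm I(\xi_j;M,\sigma\mid\Theta_{1:B},\xi_{1:j-1})\le\frac{\ln(2m)}B\le\frac1{8m^3}.\tag{6}$$
Condition on $\mathcal F=((\Theta_i)_{i\ne j},\xi_{1:j-1})$. This determines the label $q$ just before the last $\ell$ moves of block $j$. It also determines the sign acquired so far, which we may take to be $+1$.

Let $\mu(r,\varepsilon)$ be the law of $(M,\sigma)$ when the process is continued from label $r$ and sign $\varepsilon$ at the end of block $j$. This law does not depend on $\Theta_j$. Flipping $\sigma$ carries $\mu(r,\varepsilon)$ to $\mu(r,-\varepsilon)$.

Let $(u_i,v_i)_{i\in\mathbb Z_k}$ be the chosen cycle at $q$, and put
$$r_i=q\cdot u_i,\qquad d_i=\mathrm{TV}\big(\mu(r_i,\chi(u_i,v_i)),\mu(r_{i+1},+1)\big),\qquad \Delta=\sum_i d_i.$$
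Given $\mathcal F$, the event $\Theta_j=(q,i)$ has probability $1/(mk)$. On this event, the coin $\xi_j$ selects between the two laws defining $d_i$. By Pinsker's inequality, its mutual information with $(M,\sigma)$ is then at least $d_i^2/2$. Using (6), the Cauchy–Schwarz inequality and $k\le m$, we obtain
$$\frac1{8m^3}\ge\mathbb E\left[\frac{\sum_i d_i^2}{2mk}\right]\ge\frac{\mathbb E[\Delta^2]}{2m^3}.$$
Hence $\mathbb E[\Delta]\le1/2$.

Flipping the sign in two laws preserves their distance, and the signs around the cycle multiply to $-1$. The triangle inequality around the cycle therefore gives
$$\mathrm{TV}\big(\mu(r_i,+1),\mu(r_i,-1)\big)\le\Delta\qquad\text{for every }i.$$
The left side equals $\mathbb E|\mathbb E[\sigma\mid M]|$ computed under either law.

Given $\mathcal F$, we have $Q_j=q$ with probability $1/m$. In that case block $j$ ends at one of the labels $r_i$. Consequently,
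$$\mathbb E\big|\mathbb E[\sigma\mid\Theta_{1:B},\xi_{1:j},M]\big|\le1-\frac1m+\frac{\mathbb E[\Delta]}m\le1-\frac1{2m}.$$
Jensen's inequality removes the conditioning on $\xi_{1:j}$. ∎

**Proof of Theorem 5.** (a) Apply Lemma 11 to $B$ consecutive test blocks followed by pauses until time $T$. The bound is below one, so both signs occur for some value of $(\Theta_{1:B},M)$.

We obtain two legal trajectories ending at $(x_0,x_0)$, with the same history for agent 2, the same final label for agent 1, and opposite signs. Both have positive probability in the model, and they give the same $(h_T^0,\hat z_T^1,\hat z_T^2)$. For the action $(1,1)$ their rewards are $1$ and $-1$. Any common prediction errs by at least one on one of them, so $\epsilon_p/4\ge1$.

(b) Divide the $T-1$ moves into $N=\lfloor(T-1)/L\rfloor$ blocks of length $L$ and a remainder. From any positions, each legal trajectory of length $L$ has probability at least $\theta=p^L$. The true law of a block is therefore a mixture of the test law, with weight $\theta$, and a residual law. The residual depends only on the block's time and initial positions.

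Generate the process from these mixtures. The number $G$ of test blocks is binomial with parameters $N$ and $\theta$. Let $\mathcal C$ record which blocks are tests, together with all moves other than the last $\ell$ moves of each test. Every test ends at $(x_0,x_0)$, so the draws $(\Theta_j,\xi_j)$ remain independent, with their original laws, given $\mathcal C$.

Write $\boldsymbol\Theta$ for the collection of all $\Theta_j$. Since $(\mathcal C,\boldsymbol\Theta)$ determines $X_T$ and $H_T^2$,
$$\beta_T\le\mathbb E\big|\mathbb E[\sigma_T\mid\mathcal C,\boldsymbol\Theta,M_T]\big|.\tag{7}$$

Fix $\mathcal C$. Cut time into $\lfloor G/B\rfloor$ intervals containing $B$ tests each, followed by a remainder. For interval $i$, define
$$P_i(q,q')=\mathbb E\big[(\text{sign acquired})\,\mathbf 1\{\text{final label is }q'\}\mid\mathcal C,\boldsymbol\Theta\big],$$
where the encoder starts the interval at label $q$. These matrices depend on disjoint sets of draws and are independent. Their rows have $\ell_1$ norm at most one. By Lemma 11, each row for an interval with $B$ tests has expected norm at most $1-1/(2m)$.

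Given $\mathcal C$, the right side of (7) is the expected $\ell_1$ norm of row $M_1$ of the product $P_1P_2\cdots$. For any row vector $w$, we have $\|wP_i\|_1\le\sum_q|w_q|\,\|P_i(q,\cdot)\|_1$. Independence now gives
$$\beta_T\le\mathbb E\left[\left(1-\frac1{2m}\right)^{\lfloor G/B\rfloor}\right]\le2\,\mathbb E\big[e^{-G/(2mB)}\big]\le2\exp\left(-\frac{N\theta}{4mB}\right).$$
The last step uses $1-e^{-s}\ge s/2$ for $0\le s\le1$. By (F3), the argument also applies with the agents exchanged. ∎

## 5 CONCLUSION

We determined the least recursive private memory of sweeping models over long horizons. It is a covering degree, and neither approximation nor access to a clock reduces it. The degree can be infinite, or finite but beyond any computable bound, while a centralized observer needs only one bit.

The exact formula is specific to sweeping models, although the impossibility statements apply to every class of Dec-POMDPs containing them. Three questions remain. The best general growth exponent in Theorem 6 lies between $1/4$ and $2$. The average-error bound forces only $\min\{D,\Omega(\log T)\}$ memory states, and we do not know whether this is sharp. Finally, our results do not cover sensor noise under which every joint observation sequence is possible.

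## A Omitted Analysis in Section 3.2

**Lemma 12.** *Take a covering modulo $k$, possibly infinite. Start both agents at the same element of $F_{x_0}$, and update*
$$\hat Z_{t+1}^1=\hat Z_t^1\pi_{X_tX_{t+1}},\qquad \hat Z_{t+1}^2=\hat Z_t^2\pi_{Y_tY_{t+1}}.$$
*Then*
$$\hat Z_t^1\pi_{X_tY_t}=\hat Z_t^2J^{W_t}.\tag{8}$$
*In particular, the two states determine $X_t$, $Y_t$ and $W_t\bmod k$.*

**Proof.** For a legal move of weight $w$, two applications of (2) give
$$\pi_{xx'}\pi_{x'y'}\pi_{y'y}=\pi_{xx'}\pi_{x'y}J^{\omega(x',y',y)}=\pi_{xy}J^w.$$
Thus $\pi_{xx'}\pi_{x'y'}=\pi_{xy}\pi_{yy'}J^w$, and (8) follows by induction. The sets $F_x$ are disjoint, so the states determine the positions. Every cycle of $J$ has length $k$, so (8) determines $W_t\bmod k$. ∎

**Proof of Theorem 4.** Apply Lemma 12 to a covering modulo $2$ of degree $D$. Each state records its agent's position, so the update needs only the old state and the new observation. This is (ASPS1). The pair of states determines $(X_t,Y_t,\sigma_t)$, so (ASPS2) and (ASPS3) hold with zero error.

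Choose $\alpha:\bigcup_xF_x\to\{-1,1\}$ with $\alpha(zJ)=-\alpha(z)$, and let $A_T^n=\alpha(\hat Z_T^n)$. When $X_T=Y_T$, equation (8) gives $A_T^1A_T^2=\sigma_T$. The value is therefore $\rho_T$. ∎

## B Omitted Analysis in Section 3.4

We first express systems of permutation equations as coverings. The construction is the usual triangulated presentation complex.

**Lemma 13.** *Let $r_0,\dots,r_a$ be nonempty words in finitely many generators and their inverses. One can compute $(K,\omega)$ with the following property. It has a covering modulo $k$ of a given degree if and only if some nonempty set of that size carries*

- *a permutation $J$ whose cycles all have length $k$, and*
- *permutations for the generators, commuting with $J$, such that $r_0=J$ and $r_1=\dots=r_a=\mathrm{id}$.*

**Proof.** For each generator, attach a cycle of three edges at $x_0$, using two new vertices. Each word then spells a closed walk $c_0,\dots,c_h$, with $c_0=c_h=x_0$, $h\ge3$ and $c_i\ne c_{i+1}$. For that word, add new vertices $o,d_0,\dots,d_{h-1}$ and the triangles
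$$\{c_i,d_i,c_{i+1}\},\qquad\{d_i,c_{i+1},d_{i+1}\},\qquad\{o,d_i,d_{i+1}\}\qquad(i\in\mathbb Z_h),$$
together with their edges. Mark only the oriented triangle $(o,d_{h-1},d_0)$ belonging to $r_0$.

Given a covering, let each generator act on $F_{x_0}$ by the product of the maps around its three-edge cycle. Equation (2) gives both
$$\pi_{d_id_{i+1}}=\pi_{d_ic_i}\pi_{c_ic_{i+1}}\pi_{c_{i+1}d_{i+1}}\quad\text{and}\quad\pi_{d_id_{i+1}}=\pi_{d_io}\pi_{od_{i+1}}J^{\omega(o,d_i,d_{i+1})}.$$
By the first identity, the product around the $d_i$ is conjugate to the value of the word. By the second, this product is $J$ for $r_0$ and the identity for the other words.

Conversely, given the permutations, let every $F_x$ be a copy of the set. Put each generator on the first edge of its cycle and the identity on the other two. Reversed edges receive inverse maps. For each word, write $g_i=\pi_{c_ic_{i+1}}$ and set
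$$\pi_{c_id_i}=\mathrm{id},\qquad\pi_{d_ic_{i+1}}=\pi_{d_id_{i+1}}=g_i,\qquad\pi_{od_i}=g_0\cdots g_{i-1}\quad(0\le i<h).$$
Equation (2) holds for each listed triangle in the displayed order. For $(o,d_{h-1},d_0)$, it is exactly the assumed equation for the word. The other orders follow because $J$ commutes with all the maps and $\omega$ is alternating. Triples with repeated entries satisfy (2) automatically. ∎

Below, $[f,g]=fgf^{-1}g^{-1}$.

**Proof of Theorem 7.** Apply Lemma 13 to generators $\mathsf a,\mathsf b,\mathsf c$ and the equations
$$[\mathsf b,\mathsf c]=J,\qquad \mathsf a^{-1}\mathsf b\mathsf a=\mathsf b^2.\tag{9}$$
Let the sweeping model choose uniformly among legal moves.

Suppose (9) holds on a finite set with $J^2=\mathrm{id}$. Since $\mathsf b$ is conjugate to its square, its order $h$ is odd. Raising $\mathsf c\mathsf b^{-1}\mathsf c^{-1}=\mathsf b^{-1}J$ to the power $h$ gives $J=\mathrm{id}$. Hence $D=\infty$.

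For odd $k$, however, (9) has a solution on $\mathbb Z_k^2$:
$$(i,j)\mathsf a=(2i,j),\quad(i,j)\mathsf b=(i+1,j),\quad(i,j)\mathsf c=(i,j+i),\quad(i,j)J=(i,j+1).$$
This gives a covering modulo $k$ of degree $k^2$. Take $k=4T+1$. By (1), $|W_t|\le2T$, so $W_t\bmod k$ determines $W_t$ and hence $\sigma_t$. Lemma 12 now gives an exact ASPS with memory $(4T+1)^2$. Theorem 6 supplies the matching lower bound on the number of bits.

Finally, the same formulas solve (9) on $\mathbb Z[1/2]\times\mathbb Z_2$ if the third is replaced by $(i,j)\mathsf c=(i,j+\lfloor i\rfloor)$. This gives an infinite covering modulo $2$. Choose $\alpha$ as in the proof of Theorem 4. From its full history, each agent computes its state $z$ in this covering and reports only its position and $\alpha(z)$.

These reports have memory $2$. They determine the law of the next observations, and they determine $\sigma_T$ whenever $X_T=Y_T$. They therefore satisfy (ASPS2) and (ASPS3) exactly, and playing $\alpha(z)$ earns $\rho_T$. ∎

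**Proof of Theorem 8.** We use the theorem of Slobodskoi (1981), in the form of Bridson and Wilton (2015, Theorem 2.1). There is a finitely presented group $\mathcal G$ for which no algorithm decides whether a given word $w$ has nontrivial image in some finite quotient.

Given $w$, apply Lemma 13 to the generators and relations of $\mathcal G$, two new generators $\mathsf a,\mathsf b$, and the equations
$$[\mathsf a,\mathsf b]=J,\qquad[w\mathsf aw^{-1},\mathsf b]=\mathrm{id}.\tag{10}$$
If $D<\infty$, these equations hold on a finite set with $J\ne\mathrm{id}$. Then $w$ acts nontrivially, so it survives in a finite quotient of $\mathcal G$.

Conversely, suppose $w$ survives in a finite quotient $\mathcal H$. Consider triples $(h,f,j)$ with $h\in\mathcal H$, $f:\mathcal H\to\mathbb Z_2$ and $j\in\mathbb Z_2$. Let $\mathcal G$ act by right multiplication on $h$. Let $\mathsf a$ flip $f(h)$, let $\mathsf b$ add $f(h)$ to $j$, and let $J$ add one to $j$. Then $J$ commutes with all the generators and $[\mathsf a,\mathsf b]=J$. The permutation $w\mathsf aw^{-1}$ flips $f(hw)$, and $hw\ne h$, so it commutes with $\mathsf b$. Thus (10) holds and $D<\infty$.

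This proves that finiteness of $D$ is undecidable. A computable bound on its finite values would let us decide finiteness by checking all coverings up to that degree, so no such bound exists.

If $D<\infty$, Theorem 4 gives the first case of the theorem. If $D=\infty$, Theorem 5(b) gives the second. The cases are exclusive because $\rho_T\ge p$. ∎
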